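\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gr}{\nabla}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dist}{\operatorname{dist}}

\title{\textbf{Informative Stragglers in Federated Learning:\\ The Limits of Adaptive Node Participation When Speed Depends on Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Federated learning} is slowed down by stragglers, and one remedy is to train first on the fastest clients and admit the slower ones later. For $N$ clients with $s$ i.i.d.\ samples each and exponential computation times, Reisizadeh et al.\ showed that this reaches statistical accuracy in time $\cO(\log N)$, a logarithmic gain over their full-participation benchmark. Their analysis treats the data of the fast clients as a fair sample. In this paper, we keep both marginal laws but let the speed of a client depend on its own data, and we determine the optimal wall-clock time for smooth strongly convex losses with a fixed condition number. Let $K=\lceil \ln N/\ln(3s)\rceil$. With a growing set of participants the optimal time is $\Theta(K\log N)$, the same as with full participation. Over all synchronous methods it is $\frac12\ln N\log_2K+\cO(\log N)$, and over asynchronous methods it is $\Theta(\log N)$. Hence, for bounded $s$, growing participation gains only a constant factor, and the largest synchronous gain is $\Theta(\log N/\log\log N)$. We also obtain the synchronous times up to constant factors for a broad class of speed distributions. The lower bounds hold for randomized first-order methods with arbitrary messages and any dimension-independent amount of local work.
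\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data that stays with many clients (nodes). The nodes differ in speed, and a synchronous round lasts as long as its slowest participant. \citet{flanp} address this with \texttt{FLANP}, which starts on the fastest nodes and doubles the number of participants whenever the statistical accuracy of their data is reached. Suppose that there are $N$ nodes with $s$ i.i.d.\ samples each, that the condition number is fixed, and that the times the nodes need for one round are i.i.d.\ exponential. Their runtime bound is then $\cO(\log N)$, compared with $\cO(\log(Ns)\log N)$ when all nodes take part in every round.

In this paper, we ask how much of this gain follows from the two distributional assumptions alone. The analysis of \texttt{FLANP} sorts the nodes by speed and assumes that the first $n$ of them have the estimation error of $ns$ i.i.d.\ samples. This is natural if speeds and data are independent. However, computation time often depends on the data. A node that pads its sequences to a common length, for instance, works at the pace of its longest one. The samples are still i.i.d., and so are the speeds, but every long sample sits on a slow node.

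To explain what this changes, consider the nodes whose time exceeds $x$. They form an $e^{-x}$ fraction of the network. They can hold a part of the objective of comparable weight that becomes visible only after the model has moved in a suitable direction. Such parts can be chained. The server must then return to these nodes each time the error shrinks by a factor of roughly $e^{-x}$, and each visit takes time at least $x$. This happens at all scales $x$ simultaneously, and a synchronous method pays for each dyadic scale separately. A method that never dismisses a participant pays more, since every round after a slow one is also slow.

Write $K=\lceil\ln N/\ln(3s)\rceil$. Our contributions are as follows.
\begin{itemize}
\item For exponential times, we show that the best method with a growing set of participants takes time $\Theta(K\log N)$, as does the best method with full participation. Thus the speedup of \texttt{FLANP} cannot be extended to data-dependent speeds by any choice of solver, growth rate or stopping rule.
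\item We determine the optimal time over all synchronous methods, including its leading constant: it is $\frac12\ln N\log_2K+\cO(\log N)$. It is attained by letting each node report with a period roughly proportional to its computation time. Asynchronous methods achieve $\Theta(\log N)$.
\item For a broad class of speed distributions, we give the optimal times under full, growing and unrestricted synchronous participation, up to constant factors and uniformly in $s$.
\end{itemize}

\paragraph{Related Work.} Optimal time complexities for workers of unequal speeds were established by \citet{tyurin2023}, both for a shared objective and for unrelated local objectives. \citet{tyurin2026} studies assumptions between these two cases, and \citet{begunov2026} identify settings in which synchronous methods are nearly optimal. These works use stochastic gradient oracles rather than fixed i.i.d.\ local datasets. Bias caused by data-dependent selection is studied for federated learning by \citet{morishita2026} and for estimation with missing data by \citet{ma2024}. In our setting no data is missing, and the question is how long it takes to use it.

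For nodes of equal speed, roughly $\log N/\log s$ rounds are known to suffice under additional regularity or with an extra allocation of data \citep{dane,lee2015,jordan2019}. The lower bounds of \citet{arjevani2015} do not apply to randomly partitioned data, and that of \citet{lee2015} concerns condition numbers larger than the local sample size. \citet{novoselov2026} obtain minimax rates with stored samples under interpolation, up to logarithmic factors. The gain that we examine is itself logarithmic, so it calls for bounds without such factors. We know of no earlier bounds at this precision for data-dependent speeds.

Several of our tools are borrowed. The algorithm combines a table of old gradients \citep{blatt2007,mishchenko2018,gu2021} with the corrected local problems of \texttt{DANE} \citep{dane}, and its analysis uses leave-one-out stability \citep{bousquet2002}. The lower bound hides a chain in random directions, following \citet{woodworth2016} and \citet{woodworth2018}. The dyadic schedule and Lemma~\ref{lem:seq} adapt known arguments about sequences that dominate all compositions of an integer \citep{bannister2014,albert2018}.

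\section{Federated Learning Setup}\label{sec:setup}

Node $i\in[N]$ stores samples $z^i_1,\dots,z^i_s$, and all $Ns$ samples are i.i.d.\ with law $\mathcal P$. For a loss $\ell(\w,z)$ with $\w\in\mathbb R^d$, let
\[
L^i(\w)=\frac1s\sum_{j=1}^s\ell(\w,z^i_j),\qquad L_N(\w)=\frac1N\sum_{i=1}^NL^i(\w),\qquad L(\w)=\E_{Z\sim\mathcal P}[\ell(\w,Z)].
\]
The minimizers of $L_N$ and $L$ are $\w_N^*$ and $\w^*$. We do not sort the nodes. Throughout,
\[
\Lambda=\ln N,\qquad b=\ln(3s),\qquad K=\lceil\Lambda/b\rceil .
\]

\noindent\textbf{Statistical Accuracy.} We use the target of \citet{flanp}. For a fixed $c>0$, the output $\hat\w$ should satisfy
\begin{equation}\label{eq:goal}
L_N(\hat\w)-L_N(\w_N^*)\le\frac{c}{Ns}.
\end{equation}

\noindent\textbf{System Heterogeneity Model.} Node $i$ has a \emph{level} $X_i\sim\exp(1)$ and needs time $T_i=G(X_i)$ for one job. Here $G:[0,\infty)\to[0,\infty)$ is nondecreasing and is positive on $(0,\infty)$. Every law of positive times has this form, and $G(x)=x$ gives exponential times. The pairs $((z^i_1,\dots,z^i_s),X_i)$ are i.i.d.\ across nodes, but the dependence between a node's data and its level is arbitrary. An \emph{instance} consists of the loss and the law of this pair.

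\medskip
\noindent\textbf{Algorithms.} The server knows all levels and may be randomized. At any time it may start jobs, or stop and output a model. A job on node $i$ receives the records of all finished jobs. It then makes adaptive queries $(\w,j)\mapsto(\ell(\w,z^i_j),\gr\ell(\w,z^i_j))$, and its full record reaches the server $T_i$ time units after its start. These queries are the only access to the loss. An algorithm has \emph{budget} $Q$ if it stops after at most $Q$ jobs of at most $Q$ queries each, whatever answers it receives. A job corresponds to one round of local updates in \texttt{FLANP}, whose length is also the same in all rounds.

We call the class of all such algorithms \emph{asynchronous}. A \emph{synchronous} algorithm works in rounds: it adaptively chooses a set of nodes, starts one job on each, and waits for all of them. The level of a round is the largest level of a participant, so a round of level $x$ lasts $G(x)$. A synchronous algorithm is \emph{growing} if each set of participants contains the previous one, as in \texttt{FLANP}. It is \emph{full} if every round uses all nodes.

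\section{Intermittent Node Participation Approach}\label{sec:method}

In this section, we describe the method behind our upper bounds. We first give a meta-algorithm that works with any participation schedule, and then specify one schedule for each class of algorithms.

\subsection{\texttt{FLIP}: Federated Learning with Intermittent Participation}

The server keeps the latest gradient received from every node. The $\lceil N/2\rceil$ nodes of smallest level are called \emph{helpers}. In each iteration they improve the model by local steps, corrected by the average of the stored gradients. Algorithm~\ref{alg} states the method for a loss that is $1$-strongly convex and $\kappa$-smooth.

\begin{algorithm}[h]
\textbf{Initialize} $\w_0=0$ and table entries $\g^i=0$ for $i\in[N]$

\For{$r=0,\dots,R-1$}{
nodes report gradients of $L^i$ as the schedule prescribes, overwriting $\g^i$

server computes $\bar\g_r=\frac1N\sum_{i=1}^N\g^i$

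each helper $i$ starts at $\w_r$, takes $m$ steps $\bu\gets\bu-\frac1\kappa\big(\gr L^i(\bu)-\gr L^i(\w_r)+\bar\g_r\big)$, and returns $\bu^i_r$

server sets $\w_{r+1}$ to the average of the $\bu^i_r$ over the helpers
}
starting at $\w_R$, take $J$ gradient steps of size $1/\kappa$ on $L_N$ and output the result
\caption{\texttt{FLIP}}\label{alg}
\end{algorithm}

We use two parameter settings. The \emph{plain} setting has $\theta_0=1/(2\kappa)$ and is allowed for every $s$. The \emph{local} setting has $\theta_0=\min\{\frac14\ln s,\frac12\Lambda\}$ and is allowed when $s\ge(8\kappa)^4$. In both,
\[
m=\lceil2\kappa\theta_0\rceil,\qquad R=\Big\lceil\frac{\Lambda}{2\theta_0}\Big\rceil,\qquad\theta=\frac{\Lambda}{2R}\in\Big[\frac{\theta_0}2,\theta_0\Big].
\]
The error bound will shrink by $e^{-\theta}$ per iteration, and $e^{-\theta R}=N^{-1/2}$. In the plain setting $m=1$, so $\w_{r+1}=\w_r-\bar\g_r/\kappa$ and no helper jobs are needed.

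\subsection{Participation Schedules}\label{sec:schedules}

Let $\zeta=\ln(64\kappa^2)$. In the first three schedules, an iteration has a reporting round and a helper round, and a reporting node sends $\gr L^i(\w_r)$. These schedules use the local setting whenever it is allowed.
\begin{itemize}
\item \emph{Full.} All nodes report in every iteration and take part in every round, idly if they have no task.
\item \emph{Growing.} Node $i$ reports in iteration $r$ if $X_i\le2\theta(r+1)+\zeta$. These nodes and the helpers take part in both rounds of the iteration. Thus the expected number of \emph{absent} nodes falls geometrically.
\item \emph{Dyadic.} Let $\chi_l=2^{l+1}\theta+l+\zeta$, and let $l_i$ be the least $l\ge0$ with $X_i\le\chi_l$. Node $i$ reports in the iterations divisible by $2^{l_i}$, including $r=0$. Slow nodes therefore report rarely, and they do so together.
\item \emph{Asynchronous}, for $G(x)=x$ and with the plain setting. All nodes first report at $\w_0$. Each iteration then occupies a time slot of length $\zeta+1$, at whose end the model is updated. A node with $\lceil X_i/(\zeta+1)\rceil=l$ starts computing $\gr L^i(\w_r)$ at the beginning of each slot $r$ divisible by $l$, and reports when it is done.
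\end{itemize}

\section{Theoretical Results}

We first give a condition on a schedule that is sufficient for statistical accuracy, and another that is necessary for every algorithm. We then use them to compute the optimal wall-clock times.

\subsection{Optimization Guarantees}

\begin{assumption}\label{as:loss}
Each $\ell(\cdot,z)$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, where $\kappa\ge2$. Moreover, $\E\|\gr\ell(\w^*,Z)\|^2\le1$ and $\|\w^*\|\le s^{-1/2}$.
\end{assumption}
The two unit constants are normalizations. The last condition says that the initial model $0$ has the accuracy of a single node, much as the analysis of \texttt{FLANP} begins every stage from a warm start. We do not assume uniform convergence of the empirical risks.

\begin{assumption}\label{as:speed}
There is a constant $C_0$ such that $G(x+1)\le C_0G(x)$ for all $x\ge1$.
\end{assumption}
This covers constant, uniform, exponential, Weibull, log-normal and Pareto times. From now on, implicit constants depend only on $\kappa$, $c$ and $C_0$, and $N$ exceeds a constant that depends only on them. The local sample size $s\ge1$ is arbitrary.

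We say that the entry $\g^i$ has \emph{age} $a$ in iteration $r$ if it was computed at $\w_{r-a}$. It has age $\infty$ if node $i$ has not yet reported.

\begin{prop}\label{prop:upper}
Let Assumption~\ref{as:loss} hold. Suppose that the age of $\g^i$ in iteration $r$ is a fixed function of $r$ and $X_i$, and let $P_{r,a}$ be the probability that it equals $a$. If
\begin{equation}\label{eq:cond}
\sum_{a=1}^rP_{r,a}\,e^{\theta(a+1)}+P_{r,\infty}\,e^{2\theta(r+1)}\le\frac1{40\kappa^2}\qquad\text{for all }r<R,
\end{equation}
then Algorithm~\ref{alg} with $J=\cO(1)$ achieves \eqref{eq:goal} with probability at least $0.9$. All four schedules of Section~\ref{sec:schedules} satisfy \eqref{eq:cond}.
\end{prop}

The proposition holds in every dimension, although the helpers are a biased sample and reuse their data. The reason is that deleting one node changes the whole trajectory by at most the order of the target accuracy.

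We now turn to the necessary condition. A \emph{pattern} is a nonempty finite sequence of nonnegative integers. A collection of finished jobs \emph{covers} the pattern $(a_0,\dots,a_k)$ if it contains jobs $J_0,\dots,J_k$, each started no earlier than the end of the previous one, such that $J_j$ runs on a node of level greater than $a_j$. Define
\[
\pr(a)=a+\ln\big(144s^{3/2}(a+1)\big),\qquad\Psi(u)=\frac u2-\ln(u+1)-\ln\big(10(\sqrt{2c}+10)\big).
\]
A pattern $(a_0,\dots,a_k)$ other than $(0)$ is \emph{required} if $a_0\le\Lambda$ and
\begin{equation}\label{eq:required}
\sum_{j=1}^k\pr(a_j)\le\Psi(\Lambda-a_0).
\end{equation}
There are finitely many required patterns.

\begin{prop}\label{prop:lower}
For every $Q$ there are a dimension $d$ and a random instance satisfying Assumption~\ref{as:loss} with the following property. For every asynchronous algorithm with budget $Q$, the probability that it achieves \eqref{eq:goal} without its finished jobs covering all required patterns is at most $0.02$. The same holds if \eqref{eq:goal} is replaced by $L(\hat\w)-L(\w^*)\le c/(Ns)$.
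\end{prop}

In this instance each sample has a length, and the level of a node is the length of its longest sample. One random instance enforces all the patterns at once, so the server cannot avoid them by choosing participants adaptively.

\subsection{Wall-Clock Time Analysis}

Call a deadline $t$ \emph{feasible} for a class of algorithms if there is a budget $Q$ with the following property. In every dimension, some algorithm of the class with budget $Q$ achieves \eqref{eq:goal} by time $t$ with probability at least $2/3$, on every instance satisfying Assumption~\ref{as:loss}. Let $\cT_{\rm full}\ge\cT_{\rm grow}\ge\cT_{\rm sync}\ge\cT_{\rm async}$ be the infima of the feasible deadlines for the four classes.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:speed}, uniformly in $s$,
\[
\cT_{\rm full}=\Theta\big(K\,G(\Lambda)\big),\qquad
\cT_{\rm grow}=\Theta\bigg(\sum_{j=1}^KG\Big(\frac{j\Lambda}K\Big)\bigg),\qquad
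\cT_{\rm sync}=\Theta\bigg(\sum_{j=1}^KG\Big(\frac{\Lambda}j\Big)\bigg).
\]
\end{theorem}

Each expression has $K$ terms, and $G(x)$ is roughly the time of a round that leaves out the $Ne^{-x}$ slowest nodes. The runtime of \texttt{FLANP} sums the times of the nodes whose ranks, counted from the fastest, form a geometric sequence. The formula for $\cT_{\rm grow}$ is the corresponding sum with ranks counted from the slowest.

For Pareto times, $G(x)=e^{\alpha x}$, growing participation still gains a factor of order $K$. For Weibull times, $G(x)=x^\alpha$, it gains only a constant. In the Weibull case, unrestricted synchronous participation gains a factor of order $K$ if $\alpha>1$ and $K^\alpha$ if $\alpha<1$. The exponential model lies on the boundary between these two regimes, and for it we can also find the leading constant.

\begin{theorem}\label{thm:exp}
Suppose that the computation times are exponential with unit mean. Then, uniformly in $s$,
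\begin{gather*}
\cT_{\rm full}=\Theta(K\log N),\qquad\cT_{\rm grow}=\Theta(K\log N),\qquad\cT_{\rm async}=\Theta(\log N),\\
\Big|\,\cT_{\rm sync}-\tfrac12\ln N\,\log_2K\,\Big|=\cO(\log N).
\end{gather*}
In particular, for bounded $s$ we have $\cT_{\rm grow}=\Theta(\log^2N)$ and $\cT_{\rm sync}\sim\frac12\ln N\,\log_2\ln N$.
\end{theorem}

Thus, whenever $s=N^{o(1)}$, no synchronous method keeps the $\cO(\log N)$ runtime of \texttt{FLANP} once speeds may depend on data. When $s\ge N^{\Omega(1)}$, all four classes have optimal time $\Theta(\log N)$.

These results do not contradict those of \citet{flanp}, who assume an estimation bound for the fastest nodes. The loss of the speedup is caused by the dependence. If speeds are independent of the data, then Assumption~\ref{as:loss} places the empirical minimizer of the $n$ fastest nodes within expected distance $(ns)^{-1/2}$ of $\w^*$. A constant number of gradient rounds per doubling then suffices, and their $\cO(\log N)$ bound follows.

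\begin{remark}
The bounds on $\cT_{\rm sync}$ and $\cT_{\rm async}$ in Theorem~\ref{thm:exp} remain valid if a job is limited to one pass over the local data, because splitting the helper jobs adds only $\cO(Rm)=\cO(\log N)$ rounds of constant length. We have not determined the dependence on $\kappa$. The lower bounds use a dimension that grows with $N$, $s$ and $Q$, and they charge a job the time $T_i$ even if it makes few queries.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:upper}}

Let $\xi_i=\gr L^i(\w^*)$. Since the samples are i.i.d., $\E\|\xi_i\|^2\le1/s$ and $\E\|\gr L_N(\w^*)\|^2\le1/(Ns)$. Write
\[
\varepsilon_r=\|\w_r-\w^*\|,\qquad\delta_r=\E\varepsilon_r,\qquad\Delta_r=\bar\g_r-\gr L_N(\w_r).
\]

A gradient step of size $1/\kappa$ on a $1$-strongly convex, $\kappa$-smooth function is a $(1-1/\kappa)$-contraction. Hence, if $\bu$ and $\bu'$ result from $m$ such steps on $L^i+\langle\bm p,\cdot\rangle$ and $L^i+\langle\bm p',\cdot\rangle$, started at $\bu_0$ and $\bu_0'$, then
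\begin{equation}\label{eq:gd}
\|\bu-\bu'\|\le(1-1/\kappa)^m\|\bu_0-\bu_0'\|+\|\bm p-\bm p'\|.
\end{equation}
Helper $i$ uses $\bm p=\bar\g_r-\gr L^i(\w_r)$. Comparing with the constant sequence $\w_r$, which corresponds to $\bm p'=-\gr L^i(\w_r)$, gives $\|\bu^i_r-\w_r\|\le\|\bar\g_r\|$.

We will need a crude bound on the iterates. Let $W_r=\|\w^*\|+\frac1N\sum_i\|\xi_i\|+\max_{t\le r}\varepsilon_t$. Then $\|\bar\g_r\|\le\kappa W_r$, and so $W_{r+1}\le W_r+\|\bar\g_r\|\le2\kappa W_r$. Therefore
\begin{equation}\label{eq:crude}
(\E W_r^2)^{1/2}\le4(2\kappa)^r/\sqrt s .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\w_r'$ be the iterates of the run in which $\g^1$ stays zero and the helpers are the $\lceil N/2\rceil$ nodes of smallest level among $2,\dots,N$. In the local setting,
\[
\E\|\w_r-\w_r'\|\le\gamma:=\frac{66\kappa}{\sqrt{Ns}}\qquad\text{for all }r\le R.
\]
\end{lemma}

\emph{Proof.} Let $S_r=\max_{t\le r}\|\w_t-\w_t'\|$. The entries of nodes $2,\dots,N$ have the same ages in both runs, so
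\[
\|\bar\g_r-\bar\g_r'\|\le\kappa S_r+\|\g^1\|/N,
\]
where $\g^1$ is the entry in the original run. By \eqref{eq:gd}, the two results of a helper common to both runs differ by at most $(1+2\kappa)S_r+\|\g^1\|/N$. The helper sets differ by at most one exchange. The results of the two exchanged helpers differ by at most
\[
\|\bar\g_r\|+S_r+\|\bar\g_r'\|\le2\|\bar\g_r\|+(1+\kappa)S_r+\|\g^1\|/N,
\]
and each helper has weight at most $2/N$. Thus
\[
S_{r+1}\le3\kappa S_r+\frac{\|\g^1\|+4\|\bar\g_r\|}N\le3\kappa S_r+\frac{\|\xi_1\|+5\kappa W_r}N.
\]
By \eqref{eq:crude}, the last numerator has mean at most $11(2\kappa)^{r+1}/\sqrt s$. Summing the geometric series gives $\E S_R\le22(3\kappa)^R/(N\sqrt s)$. In the local setting $e^{\theta_0}\ge8\kappa$, so $(3\kappa)^R\le3\kappa e^{\theta_0(R-1)}\le3\kappa\sqrt N$. \hfill$\square$

\begin{lemma}\label{lem:step}
In both settings, for $r<R$,
\[
\delta_{r+1}\le\Big(1-\frac1{4\kappa}\Big)e^{-\theta}\delta_r+\E\|\Delta_r\|+\frac{600\kappa^2}{\sqrt{Ns}}.
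\]
\end{lemma}

\emph{Proof.} In the plain setting, contraction of the gradient step on $L_N$ gives
\[
\varepsilon_{r+1}\le(1-1/\kappa)\varepsilon_r+\|\Delta_r\|+\|\gr L_N(\w^*)\|.
\]
The claim follows because $1-1/\kappa\le e^{-2\theta_0}\le(1-\frac1{4\kappa})e^{-\theta}$.

In the local setting, let $\Xi_i(\w)=\gr L^i(\w)-\xi_i-\gr L(\w)$. Apply \eqref{eq:gd} with the constant sequence $\w^*$, which corresponds to $\bm p'=-\xi_i$. This gives
\[
\|\bu^i_r-\w^*\|\le e^{-2\theta_0}\varepsilon_r+\Big\|\Delta_r+\gr L_N(\w^*)+\frac1N\sum_{j=1}^N\Xi_j(\w_r)-\Xi_i(\w_r)\Big\|.
\]
The average of $\|\Xi_i(\w_r)\|$ over the helpers is at most twice its average over all nodes. Since the nodes are exchangeable,
\begin{equation}\label{eq:local}
\delta_{r+1}\le e^{-2\theta_0}\delta_r+\E\|\Delta_r\|+(Ns)^{-1/2}+3\,\E\|\Xi_1(\w_r)\|.
\end{equation}
For fixed $\w$, the vector $\Xi_1(\w)$ is an average of $s$ independent centered vectors, each with second moment at most $\kappa^2\|\w-\w^*\|^2$. The point $\w_r'$ is independent of the data of node $1$, and $\Xi_1$ is $2\kappa$-Lipschitz. Lemma~\ref{lem:stab} therefore gives
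\[
\E\|\Xi_1(\w_r)\|\le\frac\kappa{\sqrt s}(\delta_r+\gamma)+2\kappa\gamma\le\frac\kappa{\sqrt s}\delta_r+3\kappa\gamma.
\]
Substitute this into \eqref{eq:local}. As $s^{-1/2}\le e^{-2\theta_0}$ and $e^{\theta_0}\ge8\kappa$, the coefficient of $\delta_r$ is at most $4\kappa e^{-2\theta_0}\le\frac12e^{-\theta}$. The additive term is at most $(1+594\kappa^2)/\sqrt{Ns}$. \hfill$\square$

\medskip
We now bound $\Delta_r$. Let $\hat P_{r,a}$ be the fraction of entries that have age $a$ in iteration $r$. We use smoothness, and the Cauchy--Schwarz inequality for the terms $\xi_i$ of nodes that have not reported, to get
\begin{equation}\label{eq:stale}
\E\|\Delta_r\|\le\kappa\sum_{a=1}^r\E\big[\hat P_{r,a}(\varepsilon_{r-a}+\varepsilon_r)\big]+\kappa\,\E\big[\hat P_{r,\infty}\varepsilon_r\big]+\sqrt{P_{r,\infty}/s}.
\end{equation}
The count $N\hat P_{r,a}$ is binomial, so $\E\exp(N\hat P_{r,a})\le\exp(2NP_{r,a})$. Hence $\hat P_{r,a}\le2P_{r,a}+N^{-2/3}$ except with probability $\exp(-N^{1/3})$. Since $R\le\kappa\Lambda+1$, the factor $(2\kappa)^R$ in \eqref{eq:crude} is polynomial in $N$. Applying Cauchy--Schwarz on the exceptional event, we obtain for large $N$ and all $t\le R$
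\begin{equation}\label{eq:decouple}
\E[\hat P_{r,a}\varepsilon_t]\le\big(2P_{r,a}+N^{-2/3}\big)\delta_t+\frac1{N\sqrt s}.
\end{equation}

Let $\beta_r=s^{-1/2}e^{-\theta r}$ and $A=8\kappa(600\kappa^2+2)$. Note that $\beta_r\ge\beta_R=(Ns)^{-1/2}$ for $r\le R$. We show by induction that $\delta_r\le A\beta_r$. This holds for $r=0$ by Assumption~\ref{as:loss}. Suppose that it holds up to some $r<R$. Then \eqref{eq:cond}, \eqref{eq:stale}, \eqref{eq:decouple} and $e^{\theta(r+1)}\le\sqrt N$ give
\[
\E\|\Delta_r\|\le A\beta_{r+1}\Big(\frac{4\kappa}{40\kappa^2}+2\kappa RN^{-1/6}\Big)+\frac{2\kappa R}{N\sqrt s}+\beta_{r+1}\le\Big(\frac A{8\kappa}+2\Big)\beta_{r+1}
\]
for large $N$. By Lemma~\ref{lem:step}, $\delta_{r+1}\le\big(A-\frac A{8\kappa}+2+600\kappa^2\big)\beta_{r+1}=A\beta_{r+1}$.

Strong convexity gives $\|\w_N^*-\w^*\|\le\|\gr L_N(\w^*)\|$. So, with probability at least $0.9$, we have $\|\w_R-\w_N^*\|\le10(A+1)/\sqrt{Ns}$. Each of the final $J$ steps contracts this distance by $1-1/\kappa$, and $L_N(\w)-L_N(\w_N^*)\le\frac\kappa2\|\w-\w_N^*\|^2$. A constant $J$ therefore yields \eqref{eq:goal}.

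It remains to check \eqref{eq:cond}. Its left side is zero for the full schedule. In the growing schedule all ages are $0$ or $\infty$, and the left side equals $e^{-\zeta}$. In the dyadic schedule, a node with $l_i=l$ has age at most $2^l-1$, so the left side is at most
\[
\sum_{l\ge1}e^{-\chi_{l-1}}e^{2^l\theta}=\frac{e^{-\zeta}}{1-e^{-1}}\le\frac1{40\kappa^2}.
\]
In the asynchronous schedule, a node with $\lceil X_i/(\zeta+1)\rceil=l$ has age at most $2l-2$. Since $\theta\le1/4$, the left side is at most
\[
\sum_{l\ge2}e^{-(\zeta+1)(l-1)}e^{\theta(2l-1)}\le\sum_{l\ge2}e^{-\zeta(l-1)}=\frac1{64\kappa^2-1}.
\]
This completes the proof.

\section{Proof of Proposition~\ref{prop:lower}}

\noindent\textbf{Samples and speeds.} A sample is a pair $z=(y,q)$ with independent components. The index $q$ is uniform on $[64s]$, and the length $y\ge0$ satisfies $\Pr(y\le x)=(1-e^{-x})^{1/s}$. Let $X_i$ be the largest length on node $i$. Then $X_i\sim\exp(1)$. The tail $p(a)=\Pr(y>a)$ satisfies
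\begin{equation}\label{eq:tail}
p(a)\ge\frac{e^{-a}}s\quad(a\ge0),\qquad p(a)\le\frac{-\ln(1-e^{-a})}s\le\frac1s\quad(a\ge1).
\end{equation}

\noindent\textbf{The loss.} The loss is $\frac12\|\w\|^2$ plus one \emph{chain} for each required pattern, and different chains use disjoint coordinates. Fix a required pattern $(a_0,\dots,a_k)$ and give it the weight
\[
\pi=\frac1{4(\lfloor\Lambda\rfloor-a_0+1)^2}\prod_{j=1}^k\frac1{4(a_j+1)^2}.
\]
Since $\sum_{n\ge1}1/(4n^2)<1/2$, the weights of all patterns sum to at most $1$.

The chain has blocks of coordinates $\w_{(0)},\dots,\w_{(k)}$. Block $j$ consists of $D_j$ groups of $d_0$ coordinates, where $D_j=64s$ for $j<k$ and $D_k=1$. For $q\in[D_j]$, the \emph{hidden vector} $\be_{j,q}$ is supported on group $q$ of block $j$, where its entries are $\pm d_0^{-1/2}$. All signs are independent and uniform. In the last block we write $\be_{k,q}=\be_{k,1}$ for every $q$. Let $\bv_j=D_j^{-1/2}\sum_{q=1}^{D_j}\be_{j,q}$. This is a unit vector, and the mean of $\be_{j,q}$ over $q$ is $\bv_j/\sqrt{D_j}$.

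Put $p_j=p(a_j)$, $p_{k+1}=0$ and $\lambda=\frac12\sqrt{\pi/p_0}$, and define
\begin{equation}\label{eq:radii}
\rho_0=\frac{\lambda p_0}{\sqrt{D_0}\,(1+p_1/8)},\qquad\rho_j=\frac{p_j\rho_{j-1}}{8\sqrt{D_j}\,(1+p_{j+1}/8)}\quad(1\le j\le k).
\end{equation}
Then $\rho_j\le\rho_{j-1}/8$. For $1\le j\le k$, consider the space of blocks $j-1$ and $j$. Let $\mathcal B_j$ be its centered ball of radius $2\rho_{j-1}$, and define the halfspaces
\[
\mathcal H_{j,q}=\big\{(\bu,\bu'):\langle\bv_{j-1},\bu\rangle-\langle\be_{j,q},\bu'\rangle\le t_j\big\},\qquad t_j=\frac{\rho_{j-1}}2-\frac{\rho_j}{\sqrt{D_j}}\ge\frac38\rho_{j-1}.
\]
The chain adds to $\ell(\w,(y,q))$ the function
\begin{equation}\label{eq:chain}
-\mathbf 1\{y>a_0\}\,\lambda\langle\be_{0,q},\w_{(0)}\rangle+\sum_{j=1}^k\mathbf 1\{y>a_j\}\,\frac14\dist^2\big((\w_{(j-1)},\w_{(j)}),\ \mathcal B_j\cap\mathcal H_{j,q}\big).
\end{equation}
We call its summands terms $0,1,\dots,k$. Term $j$ vanishes on every node of level at most $a_j$.

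\begin{lemma}\label{lem:instance}
For every choice of signs, Assumption~\ref{as:loss} holds, and in every chain $\w^*_{(j)}=\rho_j\bv_j$. Moreover, $\rho_k/2>(\sqrt{2c}+10)/\sqrt{Ns}$.
\end{lemma}

\emph{Proof.} For a nonempty closed convex set with projection $\Pi$, the function $\frac14\dist^2$ is convex and has the $\frac12$-Lipschitz gradient $\frac12(\mathrm{Id}-\Pi)$. The terms with odd $j$ use disjoint coordinates, and so do those with even $j$. Hence the loss is $1$-strongly convex and $2$-smooth.

The point $(\rho_{j-1}\bv_{j-1},\rho_j\bv_j)$ violates the constraint of $\mathcal H_{j,q}$ by $\rho_{j-1}/2$. Because $0\in\mathcal H_{j,q}$, projecting onto this halfspace does not increase the norm, so the projection lies in $\mathcal B_j$. It is therefore also the projection onto the intersection. The normal vector has squared norm $2$, so the gradient of term $j$ at this point is
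\[
\mathbf 1\{y>a_j\}\,\frac{\rho_{j-1}}8\,(\bv_{j-1},-\be_{j,q}).
\]
Taking expectations, block $j\ge1$ of $\gr L$ at the proposed minimizer is
\[
\Big(\rho_j+\frac{p_{j+1}\rho_j}8-\frac{p_j\rho_{j-1}}{8\sqrt{D_j}}\Big)\bv_j,
\]
and block $0$ is $(\rho_0+p_1\rho_0/8-\lambda p_0/\sqrt{D_0})\bv_0$. These vanish by \eqref{eq:radii}, which identifies $\w^*$.

If $k\ge1$ then $D_0=64s$, and if $k=0$ then $a_0\ge1$. In both cases $p_0/D_0\le1/s$, using \eqref{eq:tail} in the second. Thus $\rho_0^2\le\pi/(4s)$, and summing over blocks and chains gives $\|\w^*\|^2\le1/s$. The gradient of \eqref{eq:chain} at $\w^*$ has root mean square at most
\[
\lambda\sqrt{p_0}+\frac{\sqrt2}8\sum_j\rho_j\le\sqrt\pi.
\]
The vector $\gr\ell(\w^*,Z)$ is the centered sum of these gradients over the chains, which are mutually orthogonal. Its second moment is therefore at most $1$.

Finally, let $u=\Lambda-a_0$. We have $\prod_{j=0}^k\sqrt{D_j}=(8\sqrt s)^k$, so \eqref{eq:tail} and \eqref{eq:radii} give
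\[
\frac{\rho_k}2\ge\frac29\sqrt{\frac{\pi e^{-a_0}}s}\ \prod_{j=1}^k\frac{e^{-a_j}}{72s^{3/2}}\ge\frac{e^{u/2}}{9(u+1)\sqrt{Ns}}\exp\Big(-\sum_{j=1}^k\pr(a_j)\Big).
\]
By \eqref{eq:required}, this is at least $\frac{10}9(\sqrt{2c}+10)/\sqrt{Ns}$. \hfill$\square$

\begin{lemma}\label{lem:hide}
Let $d_0$ be large enough in terms of $N$, $s$ and $Q$. For every algorithm with budget $Q$, the following holds with probability at least $0.99$: for each required pattern that is not covered when the algorithm stops, $\|\hat\w-\w^*\|\ge\rho_k/2$.
\end{lemma}

\emph{Proof.} We define an \emph{ideal run} with modified answers. In a chain, term $j\ge1$ is \emph{open} for a job if the jobs finished by its start cover $(a_0,\dots,a_{j-1})$, and it is \emph{closed} otherwise. Term $0$ is always open. In the ideal run, closed terms are evaluated with $\mathcal B_j$ in place of $\mathcal B_j\cap\mathcal H_{j,q}$, so they involve no hidden vector.

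Suppose that the answers of a job involve a hidden vector of block $j$ or of a later block. Then some term $j'\ge j$ is open for this job, and its node has level greater than $a_{j'}$. Once the job finishes, $(a_0,\dots,a_{j'})$ is covered. This proves the following property of the ideal run.
\begin{itemize}
\item[$(*)$] Until $(a_0,\dots,a_j)$ is covered, the records of the finished jobs, and hence the actions of the server, do not depend on the hidden vectors of blocks $j,\dots,k$.
\end{itemize}

Fix a chain, a term $j\ge1$ and a number $n\le Q$, and consider the $n$th job to be started. Condition on the random seed, on all samples, and on all hidden vectors outside blocks $j-1$ and $j$ of this chain. By $(*)$, this determines whether the job is started with term $j$ closed. If it is, this also determines its node and its input. During the job, the two blocks affect the answers only through term $j-1$, and thus only through the at most $s$ vectors $\be_{j-1,q}$ indexed by the node's own samples. Condition on these vectors as well. All queries of the job are now determined, while the remaining signs in the two blocks are independent and uniform.

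Take one such query, made on a sample with index $q$. Let $(\bu,\bu')$ be the projection of its blocks $j-1$ and $j$ onto $\mathcal B_j$. In the expression $\langle\bv_{j-1},\bu\rangle-\langle\be_{j,q},\bu'\rangle$, the vectors on which we conditioned contribute at most
\[
\sqrt{s/D_{j-1}}\,\|\bu\|\le\rho_{j-1}/4.
\]
The rest is a sum of independent signs whose squared coefficients add up to at most $4\rho_{j-1}^2/d_0$. By Hoeffding's inequality, it exceeds $\rho_{j-1}/8$ with probability at most $e^{-d_0/512}$. Otherwise $(\bu,\bu')\in\mathcal H_{j,q}$, since $t_j\ge\frac38\rho_{j-1}$. In that case $(\bu,\bu')$ is also the projection onto $\mathcal B_j\cap\mathcal H_{j,q}$, so the true and the modified term have the same value and gradient at the query.

There are finitely many terms and at most $Q^2$ queries. For large $d_0$, all answers of the ideal run are therefore true answers with probability at least $0.995$. On this event the two runs coincide.

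Now consider the output of the ideal run. By $(*)$, the event that it stops without covering $(a_0,\dots,a_k)$, and its output on that event, do not depend on $\bv_k$. By Hoeffding's inequality, the probability that this event occurs and $\langle\hat\w_{(k)},\bv_k\rangle>\frac12\|\hat\w_{(k)}\|$ is at most $e^{-d_0/8}$. When the reverse inequality holds,
\[
\|\hat\w_{(k)}-\rho_k\bv_k\|^2\ge\|\hat\w_{(k)}\|^2-\rho_k\|\hat\w_{(k)}\|+\rho_k^2\ge\tfrac34\rho_k^2.
\]
A union bound over the chains finishes the proof. \hfill$\square$

\medskip
By Chebyshev's inequality, $\|\w_N^*-\w^*\|\le\|\gr L_N(\w^*)\|\le10/\sqrt{Ns}$ with probability at least $0.99$. On this event, strong convexity shows that either accuracy criterion implies $\|\hat\w-\w^*\|\le(\sqrt{2c}+10)/\sqrt{Ns}$. Together with Lemmas~\ref{lem:instance} and~\ref{lem:hide}, this proves Proposition~\ref{prop:lower}.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

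\noindent\textbf{Lower bounds.} Let $t$ be a feasible deadline. By Proposition~\ref{prop:lower}, some run of the corresponding algorithm ends by time $t$ and covers every required pattern. Fix such a run. Choose a constant $u_0\ge1$ such that $\Psi(u)\ge u/4$ for $u\ge u_0$, and an integer $M\ge\max\{80,4u_0\}$. We will use the bound $\pr(a)\le2a+5b$.

The one-entry pattern $(\lfloor\Lambda-u_0\rfloor)$ is required. By Assumption~\ref{as:speed}, some finished job therefore lasts $\Omega(G(\Lambda))$, and
\begin{equation}\label{eq:one}
t=\Omega(G(\Lambda)).
\end{equation}
This holds for asynchronous algorithms too.

Next, let $j\ge1$ satisfy $Mj\le K$. Then $K\ge2$, so $\Lambda/K\ge b/2\ge1/2$. We use two further patterns.
\begin{itemize}
\item[(i)] Let $x=\Lambda/(Mj)\ge b/2$ and $a=\lceil x\rceil\le3x$. Then $j\pr(a)\le16jx\le\Lambda/4$, so the pattern consisting of $0$ followed by $j$ copies of $a$ is required. A synchronous run thus has at least $j$ rounds of level greater than $\Lambda/(Mj)$.
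\item[(ii)] Let $a_0=\lceil\Lambda(1-Mj/K)\rceil$. Then $u=\Lambda-a_0\ge Mjb/4\ge u_0$ and $j\pr(0)\le5bj\le u/4$. So the pattern consisting of $a_0$ followed by $j$ zeros is required. The levels of a growing run never decrease, so it has at least $j$ rounds of level greater than $\Lambda(1-Mj/K)$.
\end{itemize}
Sort the rounds by decreasing level. For a synchronous run, (i) gives $t\ge\sum_{1\le j\le K/M}G(\Lambda/(Mj))$. Grouping the terms in sets of $M$ and using \eqref{eq:one},
\[
\sum_{j=1}^KG\Big(\frac\Lambda j\Big)\le MG(\Lambda)+M\sum_{1\le j\le K/M}G\Big(\frac\Lambda{Mj}\Big)=\cO(t).
\]
For a growing run, (ii) gives in the same way
\[
\sum_{j=1}^KG\Big(\frac{j\Lambda}K\Big)\le MG(\Lambda)+M\sum_{1\le j\le K/M}G\Big(\Lambda-\frac{Mj\Lambda}K\Big)=\cO(t).
\]
A full run has at least $\max\{1,\lfloor K/M\rfloor\}$ rounds by (i). Each of them includes the node behind \eqref{eq:one}, so $t=\Omega(KG(\Lambda))$.

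\medskip
\noindent\textbf{Upper bounds.} The three synchronous schedules have $\theta_0=\Omega(\min\{b,\Lambda\})$, so $R=\cO(K)$. Also, $\Lambda/R\ge1/(2\kappa)$. For large $N$, with probability at least $0.9$,
\begin{equation}\label{eq:good}
\max_iX_i\le\Lambda+3\qquad\text{and all helpers have level at most }1.
\end{equation}
Indeed, the first condition fails with probability at most $e^{-3}$, and the median of $\exp(1)$ is $\ln2<1$. By Proposition~\ref{prop:upper}, it suffices to bound the running time on the event \eqref{eq:good}. On this event every round lasts $\cO(G(\Lambda))$. This accounts for the final $J$ rounds, and it proves the bound for the full schedule.

The iterations of the growing schedule take time at most $2\sum_{r=1}^RG(r\Lambda/R+\zeta)$. At most $2\kappa$ terms have $r\Lambda/R<1$, and each of them is at most $G(\Lambda)$. By Assumption~\ref{as:speed}, every other term is $\cO(G(j\Lambda/K))$ with $j=\lceil rK/R\rceil$. Each $j\in[K]$ arises from at most $\lceil R/K\rceil=\cO(1)$ values of $r$. This proves the bound on $\cT_{\rm grow}$.

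In the dyadic schedule, the reporting round of iteration $r\ge1$ has level at most $\chi_{\nu(r)}$, where $2^{\nu(r)}$ is the largest power of two dividing $r$. The helper round has level at most $1\le\chi_{\nu(r)}$. Choose a constant integer $M'\ge R/K$ such that $\chi_l\le M'2^l\Lambda/R$ for all $l$. Fewer than $R/2^l$ of the iterations $1,\dots,R-1$ have $\nu(r)\ge l$. Hence the $j$th largest of the numbers $\chi_{\nu(r)}$ is at most $M'\Lambda/j$. Iteration $0$ and the iterations with $j<M'$ take time $\cO(G(\Lambda))$ in total. For $j\ge M'$, we have $M'\Lambda/j\le\Lambda/\lfloor j/M'\rfloor$ and $1\le\lfloor j/M'\rfloor\le K$. The remaining iterations therefore take time at most $2M'\sum_{j=1}^KG(\Lambda/j)$, as claimed.

\section{Proof of Theorem~\ref{thm:exp}}

The claims on $\cT_{\rm full}$ and $\cT_{\rm grow}$ are Theorem~\ref{thm:general} with $G(x)=x$. The lower bound on $\cT_{\rm async}$ is \eqref{eq:one}. On the event \eqref{eq:good}, the asynchronous schedule takes time at most $(J+1)(\Lambda+3)+R(\zeta+1)=\cO(\Lambda)$, which gives the matching upper bound.

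\medskip
\noindent\textbf{Upper bound on $\cT_{\rm sync}$.} Consider the dyadic schedule on the event \eqref{eq:good}. The first round, the helper rounds and the final $J$ rounds take time $\cO(\Lambda)$ together. The number of $r\in\{1,\dots,R-1\}$ with $\nu(r)=l$ is at most $R/2^{l+1}+1/2$, and it is zero unless $2^l<R$. So the other reporting rounds take time at most
\[
\sum_{l\ge0:\,2^l<R}\Big(\frac R{2^{l+1}}+\frac12\Big)\big(2^{l+1}\theta+l+\zeta\big)\le\theta R\lceil\log_2R\rceil+2\theta R+\cO(R).
\]
Since $\theta R=\Lambda/2$ and $R=\cO(K)=\cO(\Lambda)$, this is at most $\frac12\Lambda\log_2K+\cO(\Lambda)$.

\medskip
\noindent\textbf{Lower bound on $\cT_{\rm sync}$.} Appendix~\ref{app:general} only counted the rounds above each level. To obtain the leading constant, we also use their order. Say that a finite sequence $\bm x$ of nonnegative reals covers a pattern $(a_1,\dots,a_k)$ if $x_{r_j}>a_j$ for some indices $r_1<\dots<r_k$. Let $H(\bm x)$ be the least value of $\sum_j\pr(a_j)$ over the patterns that $\bm x$ does not cover. Put $B=\pr(0)+2$, so that $6\le B\le7b$.

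\begin{lemma}\label{lem:seq}
If $H(\bm x)\ge h>0$, then $\sum_rx_r\ge h\log_2\dfrac h{4B}$.
\end{lemma}

\emph{Proof.} The empty sequence has $H=\pr(0)$. Write a nonempty sequence as $\bm x=(\bm x',x,\bm x'')$, where $x$ is a largest entry, and let $H=H(\bm x)\ge\pr(0)>1$. We claim that
\begin{equation}\label{eq:split}
H\le H(\bm x')+H(\bm x''),\qquad x\ge H-B-\ln H.
\end{equation}
For the first inequality, concatenate a pattern not covered by $\bm x'$ with a pattern not covered by $\bm x''$. If $\bm x$ covered the result, the last entry of the first pattern would be matched at $x$ or later. The second pattern would then be covered by $\bm x''$, which is impossible.

For the second inequality, note that the pattern $(\lceil x\rceil)$ is not covered. If $\lceil x\rceil\le H$, then
\[
H\le\pr(\lceil x\rceil)\le x+1+\pr(0)+\ln(H+1)\le x+B+\ln H.
\]
If $\lceil x\rceil>H$, then $x\ge H-1$. This proves \eqref{eq:split}.

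Since $B\ge6$, the equation $h_0=B+\ln(4h_0)$ has a solution $h_0\in[B,2B]$. Define
\[
\varphi(h)=h\log_2\frac h{2h_0}+B+\ln(4h).
\]
This function is convex on $[1,\infty)$, and direct substitution gives
\[
\varphi(h_0/2)=-\ln2,\qquad\varphi(h_0)=0,\qquad\varphi(h)=2\varphi(h/2)+h-B-\ln h.
\]
Let $f=0$ on $[0,h_0]$ and $f=\varphi$ on $[h_0,\infty)$. Then $f$ is convex and nondecreasing, and $f\ge\varphi$ on $[h_0/2,\infty)$.

We prove $\sum_rx_r\ge f(H(\bm x))$ by induction on the length of $\bm x$. This is trivial if $H\le h_0$, a case that includes the empty sequence. Otherwise, \eqref{eq:split} and the properties of $f$ give
\[
\sum_rx_r\ge H-B-\ln H+f(H(\bm x'))+f(H(\bm x''))\ge H-B-\ln H+2f(H/2)\ge\varphi(H)=f(H).
\]
Finally, $f$ is nondecreasing and $f(h)\ge h\log_2(h/(4B))$ for all $h>0$. \hfill$\square$

\medskip
Let $t$ be a feasible deadline for synchronous algorithms. Take a run that ends by time $t$ and covers all required patterns, and let $\bm x$ be its sequence of round levels. Every pattern $(0,a_1,\dots,a_k)$ with $k\ge1$ and $\sum_j\pr(a_j)\le\Psi(\Lambda)$ is required. Hence $H(\bm x)\ge\Psi(\Lambda)=\Lambda/2-\cO(\ln\Lambda)$. If $K\ge2$, then $\Lambda/b\ge K/2$, and Lemma~\ref{lem:seq} yields
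\[
t\ge\sum_rx_r\ge\Psi(\Lambda)\log_2\frac{\Psi(\Lambda)}{28b}\ge\frac12\Lambda\log_2K-\cO(\Lambda).
\]
If $K=1$, the same bound is trivial. This completes the proof of Theorem~\ref{thm:exp}.

\end{document}
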